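\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sz}{\mathrm{Sz}}
\newcommand{\hth}{\widehat{\theta}_n}
\begin{document}

\title{\textbf{Exact asymptotic size of empirical phi-divergence tests under weak identification}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balakrishnan, Mart\'{\i}n and Pardo test a simple null hypothesis on a $p$-dimensional parameter, defined by $r>p$ estimating equations, through a phi-divergence between the empirical likelihood weights at the estimate and at the null value. In a fixed regular model their statistic has a $\chi^2_p$ limit. We determine the exact asymptotic size of this test when identification may be arbitrarily weak. We assume i.i.d.\ data, a compact connected parameter space over which the empirical likelihood is maximized, and uniform Lipschitz, third moment and non-singular covariance conditions. For every divergence in their family and every critical value $c$, the size is $\Pr(W_r>c)$, where
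\[
W_r=\Big(\|Z\|+\sqrt{\|Z\|^2-\max(Z_1,0)^2}\Big)^2,\qquad Z\sim\mathcal N(0,I_r).
\]
The size is already this large in the consumption Euler equation model, over distributions that are all regular and identified. With two equations and one parameter, the nominal $5\%$ test has size $54\%$, against $15\%$ for the empirical likelihood ratio test. A uniform rank condition at the null value leads to a second exact law and lowers the first figure only to $47\%$. For fixed $p$ and large $r$, the smallest valid constant critical value is $(4+o(1))r$. For linear estimating functions $(2+o(1))r$ suffices, and no smaller multiple of $r$ is valid at every level.
\end{abstract}

\section{Introduction\label{sec1}}

Empirical likelihood (EL), due to Owen (1988) and extended to over-identified estimating equations by Qin and Lawless (1994), attaches a probability vector on the sample to each parameter value. Balakrishnan, Mart\'{\i}n and Pardo (2014), hereafter BMP, proposed testing a simple null hypothesis by the $\phi$-divergence between the vectors attached to the estimate and to the null value. They showed that, in a fixed regular model, this statistic has the same limit as the EL ratio, both under the null hypothesis and under contiguous alternatives. On the basis of simulations, they recommended one member of the family for its robustness. The purpose of this paper is to find how much of their null distribution theory can be made uniform over the model.

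Let $X_1,\dots,X_n$ be i.i.d.\ random vectors with distribution $F$. Let $g(x,\theta)\in\R^r$ be an estimating function, with $\theta\in\Theta\subset\R^p$ and $r>p\ge1$. The null hypothesis is
\begin{equation}
H_0:\ E_F[g(X,\theta_0)]=0. \label{H0}
\end{equation}
Write $g_i(\theta)=g(X_i,\theta)$ and $\bar g_n(\theta)=n^{-1}\sum_ig_i(\theta)$. The empirical log-likelihood and the EL weights are
\[
\ell_n(\theta)=-\sup_t\sum_{i=1}^n\log\{1+t^Tg_i(\theta)\},\qquad
p_i(\theta)=\frac1n\,\frac1{1+t(\theta)^Tg_i(\theta)}.
\]
The supremum is over those $t$ for which all the logarithms are defined, and $t(\theta)$ attains it when it is finite. Throughout, $\hth$ is any measurable maximizer of $\ell_n$ over $\Theta$.

Chi-squared limits are not uniform, because $\sqrt n\,E_F[g(X,\theta)]$ may remain bounded away from $\theta_0$. This is the weak identification of Stock and Wright (2000), studied for EL by Guggenberger and Smith (2005). Statistics that are equivalent in regular models then behave differently. Wald statistics in general admit no valid finite critical value (Dufour, 1997), whereas likelihood ratio statistics are bounded by a $\chi_r^2$ variable (Wang and Zivot, 1998; Stock and Wright, 2000).

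Pearson-type contrasts of weight vectors were considered under strong identification by Ramalho and Smith (2005). Guggenberger, Ramalho and Smith (2012) and Carrasco and Chaudhuri (2025) use such weights to construct other tests, which are designed to be robust to weak identification. Least favourable critical values are available when a finite-dimensional nuisance parameter governs the loss of identification (Andrews and Cheng, 2012), and there are bounds for minimum distance statistics in terms of curvature (Andrews and Mikusheva, 2016b). In a general model the nuisance parameter is the whole function $\theta\mapsto E_F[g(X,\theta)]$. Andrews and Mikusheva (2016a) point out that the least favourable value is then typically unknown, and they use conditional tests instead. To our knowledge, the size of the tests of BMP has not been determined in this setting.

We obtain it in closed form. A triangle inequality gives the bound $4\chi_r^2$, but this bound is not sharp on a connected parameter space. The exact law comes from a geometric inequality for connected families of affine contractions (Lemma \ref{geom}) and a matching construction.

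Section \ref{sec2} gives the statistics, the assumptions and a quadratic approximation. The least favourable null distribution is derived in Section \ref{sec3}. Section \ref{sec4} treats models with a uniform rank condition and models with linear estimating functions. Numerical values and the consequences for power are given in Section \ref{sec5}, and Section \ref{sec6} contains some final comments.

\section{Empirical phi-divergence test statistics and their size\label{sec2}}

Let $\phi$ be convex with $\phi(1)=\phi'(1)=0$ and $\phi''(1)>0$. Let $h$ be increasing with $h(0)=0$ and $h'(0)>0$. For probability vectors $a$ and $b$, put $D_\phi(a,b)=\sum_ib_i\phi(a_i/b_i)$. With $\mathbf p(\theta)=(p_i(\theta))_{i\le n}$ and $\mathbf u=(1/n,\dots,1/n)$, the two families of BMP are
\begin{align*}
S_n&=\frac{2n}{\phi''(1)h'(0)}\,h\big(D_\phi(\mathbf p(\hth),\mathbf p(\theta_0))\big),\\
T_n&=\frac{2n}{\phi''(1)h'(0)}\Big\{h\big(D_\phi(\mathbf u,\mathbf p(\theta_0))\big)-h\big(D_\phi(\mathbf u,\mathbf p(\hth))\big)\Big\}.
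\end{align*}
The first family is their main proposal, and the second contains the EL ratio. We fix $(h,\phi)$ arbitrarily. The statistics may be given any value when they are undefined, an event whose probability will tend to zero uniformly.

We assume that $\Theta$ is compact and connected and that $\theta_0$ is an interior point. After a translation, $\theta_0=0$; the special models considered below keep their form under this translation. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, and $\|\cdot\|_F$ the Frobenius norm. For $K>0$, let $\mathcal M_K$ be the class of pairs $(g,F)$ that satisfy the following conditions:

\begin{enumerate}
\item[i)] The null hypothesis (\ref{H0}) holds.
\item[ii)] There is a function $L$ with $E_F[L(X)^3]\le K$ such that, almost surely, $\|g(X,\theta)\|\le L(X)$ and $\|g(X,\theta)-g(X,\theta')\|\le L(X)\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$.
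\item[iii)] For all $\theta\in\Theta$, the eigenvalues of $\mathrm{Var}_F[g(X,\theta)]$ are at least $1/K$.
\end{enumerate}

Nothing is assumed about identification. The asymptotic size over a class $\mathcal C$, at the critical value $c$, is
\[
\Sz(\mathcal C,c)=\limsup_{n\to\infty}\ \sup_{(g,F)\in\mathcal C}\Pr(S_n>c).
\]

To evaluate it, we consider sequences $(g^{(n)},F^{(n)})\in\mathcal M_K$, with $n$ observations drawn from $F^{(n)}$. By ii), the kernels $\mathrm{Cov}[g^{(n)}(X,\theta),g^{(n)}(X,\theta')]$ are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem we may therefore pass to a subsequence along which they converge uniformly to a kernel $\Sigma(\theta,\theta')$. We call such a sequence \emph{convergent}. With $\Sigma_\theta=\Sigma(\theta,\theta)$, define
\[
y_n(\theta)=\Sigma_\theta^{-1/2}\sqrt n\,\bar g_n(\theta),\qquad m_n(\theta)=E[y_n(\theta)],\qquad
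R(\theta)=\Sigma_\theta^{-1/2}\Sigma(\theta,0)\Sigma_0^{-1/2}.
\]
The function $m_n$ is continuous and $m_n(0)=0$, but the sequence $m_n$ need not be bounded. The matrix $R(\theta)$ is a cross-covariance of standardized vectors, so $\|R(\theta)\|\le1$ and $R(0)=I_r$.

For $y\in C(\Theta,\R^r)$ and $\varepsilon>0$, let
\begin{align}
\Delta(y,\theta)&=\|y(0)\|^2+\|y(\theta)\|^2-2y(\theta)^TR(\theta)y(0)\ \le\ \big(\|y(0)\|+\|y(\theta)\|\big)^2,\label{tri}\\
\Delta^\varepsilon(y)&=\sup\Big\{\Delta(y,\theta):\ \|y(\theta)\|^2<\min_\Theta\|y\|^2+\varepsilon^2\Big\}.\nonumber
\end{align}
We call the points $\theta$ in this supremum the $\varepsilon$-minimizers of $y$. The functional $\Delta^\varepsilon$ is lower semicontinuous, and hence measurable.

The expansions in the next lemma follow the usual lines; see Newey and Smith (2004) and Guggenberger and Smith (2005).

\begin{lemma}
\label{quad}Along a convergent sequence in $\mathcal M_K$, the following hold.

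a) The process $y_n-m_n$ converges in law in $C(\Theta,\R^r)$ to a centred Gaussian process $\zeta$ with covariance $\Sigma_\theta^{-1/2}\Sigma(\theta,\theta')\Sigma_{\theta'}^{-1/2}$.

b) We have $\|y_n(\hth)\|^2=\min_\Theta\|y_n\|^2+o_p(1)$, and
\[
S_n=\Delta(y_n,\hth)+o_p(1),\qquad T_n=\|y_n(0)\|^2-\min_\Theta\|y_n\|^2+o_p(1).
\]

c) For all $c,\varepsilon>0$,
\[
\limsup_n\Pr(S_n>c)\le\limsup_n\Pr\big(\Delta^\varepsilon(\zeta+m_n)>c-\varepsilon\big).
\]
\end{lemma}

\begin{proof}
a) Represent $X$ as a function of a uniform variable, so that only the estimating functions depend on $n$. By ii), their envelopes satisfy the Lindeberg condition, their increments have $L_2$ norm at most $K^{1/3}\|\theta-\theta'\|$, and their $L_2$ bracketing numbers at scale $\varepsilon$ are $O(\varepsilon^{-p})$ uniformly in $n$. Together with the convergence of the covariances, these properties imply weak convergence to the Gaussian limit (van der Vaart, 1998, Example 19.7 and Theorem 19.28).

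b) Put $\Omega_n(\theta,\theta')=n^{-1}\sum_ig_i(\theta)g_i(\theta')^T$. The summands have bounded moments of order $3/2$ and are Lipschitz in each argument with constant $L(X_i)^2$. The weak law on a finite net therefore gives $\sup\|\Omega_n-E\Omega_n\|=o_p(1)$. In particular, with probability tending to one, the eigenvalues of $\Omega_n(\theta,\theta)$ are bounded away from $0$ and $\infty$ uniformly in $\theta$.

Since $\sum_iL(X_i)^3=O_p(n)$, we have $\max_iL(X_i)=O_p(n^{1/3})$. Hence, uniformly in $\theta\in\Theta$ and in $v$ in any bounded set,
\begin{equation}
\sum_{i=1}^n\log\{1+n^{-1/2}v^Tg_i(\theta)\}=\sqrt n\,v^T\bar g_n(\theta)-\tfrac12v^T\Omega_n(\theta,\theta)v+O_p(n^{-1/2}). \label{exp}
\end{equation}

Let $\theta_n$ be any random sequence with $\bar g_n(\theta_n)=O_p(n^{-1/2})$. By a), the mean of $g$ evaluated at $\theta_n$ is also $O_p(n^{-1/2})$, so that $\Omega_n(\theta_n,\cdot)=\Sigma(\theta_n,\cdot)+o_p(1)$. The left side of (\ref{exp}) is concave in $v$. At $\theta_n$, its maximizer and its maximum are therefore within $o_p(1)$ of those of the quadratic. This gives
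\begin{equation}
\sqrt n\,t(\theta_n)=\Sigma_{\theta_n}^{-1/2}y_n(\theta_n)+o_p(1),\qquad -2\ell_n(\theta_n)=\|y_n(\theta_n)\|^2+o_p(1). \label{mult}
\end{equation}
These expansions apply to $\theta_n=0$, and hence to a minimizer of $\|y_n\|$. They also apply to $\hth$. Indeed, taking $v$ in (\ref{exp}) to be a unit vector in the direction of $\bar g_n(\hth)$ gives
\[
\sqrt n\,\|\bar g_n(\hth)\|-O_p(1)\le-\ell_n(\hth)\le-\ell_n(0)=O_p(1).
\]
Comparing $\ell_n$ at $\hth$ and at the minimizer of $\|y_n\|$ proves the first assertion of b).

Now let $u_i=t(0)^Tg_i(0)$ and $\widehat u_i=t(\hth)^Tg_i(\hth)$. Both are $O_p(n^{-1/6})$ uniformly in $i$. Since $\phi(1+x)\sim\phi''(1)x^2/2$ as $x\to0$,
\[
\frac{2n}{\phi''(1)}D_\phi(\mathbf p(\hth),\mathbf p(0))=(1+o_p(1))\sum_{i=1}^n(u_i-\widehat u_i)^2=\Delta(y_n,\hth)+o_p(1).
\]
The last step expands the square and uses (\ref{mult}). In the same way, the two divergences in $T_n$ lead to $\sum_iu_i^2=\|y_n(0)\|^2+o_p(1)$ and $\sum_i\widehat u_i^2=\|y_n(\hth)\|^2+o_p(1)$. As $h(x)\sim h'(0)x$ at zero, b) follows.

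c) By b), $S_n\le\Delta^{\varepsilon/2}(y_n)+\varepsilon/2$ with probability tending to one. The right side depends on $y_n$ alone. By Skorokhod's representation we may thus suppose that $y_n-(\zeta+m_n)\to0$ uniformly, almost surely. At every $(\varepsilon/2)$-minimizer $\theta$ of $y_n$ we have $\|y_n(\theta)\|\le\|y_n(0)\|+\varepsilon$, which is bounded in $n$. Consequently, for large $n$, all such $\theta$ are $\varepsilon$-minimizers of $\zeta+m_n$ and satisfy $\Delta(y_n,\theta)\le\Delta(\zeta+m_n,\theta)+\varepsilon/2$. This proves c).
\end{proof}

\section{Least favourable null distribution\label{sec3}}

Let $Z\sim\mathcal N(0,I_r)$, let $e_1,\dots,e_r$ be the coordinate vectors, and write $x_+=\max(x,0)$. Define
\begin{equation}
W_r=\Big(\|Z\|+\sqrt{\|Z\|^2-(Z_1)_+^2}\Big)^2,\qquad
W_{r,p}=\Big(\|Z\|+\sqrt{Z_{p+1}^2+\dots+Z_r^2}\Big)^2. \label{W}
\end{equation}
The two square roots are the distances from $Z$ to the half-line $\{se_1:s\ge0\}$ and to the subspace $\R^p\times\{0\}$. Both laws are continuous. The law of $W_r$ is the equal mixture of the laws of $4\chi_r^2$ and $W_{r,1}$.

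\subsection{Upper bound}

\begin{lemma}
\label{geom}Let $\Theta$ be compact and connected. Let $R:\Theta\to\R^{r\times r}$ and $w:\Theta\to\R^r$ be continuous and non-random, with $\|R(\theta)\|\le1$, $R(0)=I_r$ and $w(0)=0$. Then, for all $b,\varepsilon>0$,
\[
\Pr\big(\Delta^\varepsilon(RZ+w)>(b+\varepsilon)^2\big)\le\Pr(W_r>b^2).
\]
\end{lemma}

\begin{proof}
We prove the inequality conditionally on $\|Z\|=\rho$. If $\rho>b$, the right side equals one. If $\rho\le b/2$, the left side is zero by (\ref{tri}), since $\|R(\theta)Z+w(\theta)\|\le\rho+\varepsilon$ at every $\varepsilon$-minimizer. So let $b/2<\rho<b$, and put
\[
\delta=b-\rho\in(0,\rho),\qquad a=\sqrt{\rho^2-\delta^2}.
\]
On the sphere $\|z\|=\rho$, the event $\{W_r\le b^2\}$ is the cap $\{z_1\ge a\}=\{\|z-ae_1\|\le\delta\}$. By rotation invariance, it suffices to find $x_*$ with $\|x_*\|=a$ such that
\begin{equation}
\|z\|=\rho,\quad\|z-x_*\|\le\delta\qquad\Longrightarrow\qquad\Delta^\varepsilon(Rz+w)\le(\rho+\delta+\varepsilon)^2. \label{cap}
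\end{equation}
Let $Q_\theta(x)=\|R(\theta)x+w(\theta)\|^2$, and choose $(\theta_*,x_*)$ to attain
\[
\gamma=\min\{Q_\theta(x):\ \theta\in\Theta,\ \|x\|=a\}.
\]
We show that this $x_*$ satisfies (\ref{cap}).

\emph{Step 1: minimization on a sphere.} We use the optimality condition familiar from trust region methods (Sorensen, 1982). Fix $\theta$, omit it from $R$ and $w$, and let $\bar x$ minimize $Q_\theta$ on $\|x\|=a$. There is a multiplier $\nu$ with $R^T(R\bar x+w)=\nu\bar x$. Hence, for all $x\in\R^r$,
\begin{equation}
Q_\theta(x)=Q_\theta(\bar x)+\nu(\|x\|^2-a^2)+(x-\bar x)^T(R^TR-\nu I_r)(x-\bar x). \label{tr}
\end{equation}
Every line through $\bar x$ that is not tangent to the sphere meets the sphere again. The last quadratic form is therefore non-negative in all non-tangent directions, and by continuity in all directions. In particular, $\nu\le1$.

Take $\theta=\theta_*$ and $\bar x=x_*$ in (\ref{tr}). For $z$ as in (\ref{cap}), we obtain
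\begin{equation}
\min_\theta Q_\theta(z)\le Q_{\theta_*}(z)\le\gamma+\nu\delta^2+(1-\nu)\|z-x_*\|^2\le\gamma+\delta^2. \label{min}
\end{equation}

\emph{Step 2: use of connectedness.} We claim that for every $\theta\in\Theta$ there is $\nu_\theta\ge0$ such that
\begin{equation}
\gamma\le\nu_\theta a^2\qquad\text{and}\qquad q_\theta(x):=Q_\theta(x)-\gamma-\nu_\theta(\|x\|^2-a^2)\ge0\quad\text{for all }x. \label{dual}
\end{equation}
If $\gamma=0$, take $\nu_\theta=0$.

Suppose that $\gamma>0$. Let $\Theta'$ be the set of $\theta$ for which $Q_\theta$ has a zero in the ball $\|x\|\le a$. This set is closed and contains $0$. For $\theta\in\Theta'$, the zeros of $Q_\theta$ form an affine subspace that meets the ball but, since $\gamma>0$, not its boundary. This subspace must be a single point. Thus $R(\theta)$ is invertible and $\|R(\theta)^{-1}w(\theta)\|<a$. Both properties persist near $\theta$, so $\Theta'$ is also open in $\Theta$. Therefore $\Theta'=\Theta$.

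Let $\nu_\theta$ be the multiplier of Step 1. Since $Q_\theta(\bar x)\ge\gamma$, equation (\ref{tr}) gives $q_\theta\ge0$. At the zero $x_\theta$ of $Q_\theta$, this inequality reads $\gamma\le\nu_\theta(a^2-\|x_\theta\|^2)$. As $\|x_\theta\|<a$, it follows that $\nu_\theta>0$ and $\gamma\le\nu_\theta a^2$. This proves (\ref{dual}).

\emph{Step 3: conclusion.} Let $z$ be as in (\ref{cap}), and let $\theta$ be an $\varepsilon$-minimizer of $Rz+w$. Consider the polynomial
\[
q_\theta((1-s)z)=A_0+A_1s+A_2s^2,\qquad s\in\R.
\]
By (\ref{min}) and (\ref{dual}),
\begin{gather*}
A_0=Q_\theta(z)-\gamma-\nu_\theta\delta^2\le\delta^2+\varepsilon^2,\qquad
A_2=\|R(\theta)z\|^2-\nu_\theta\rho^2\le\|R(\theta)z\|^2\le\rho^2,\\
A_0+A_1+A_2=q_\theta(0)=\|w(\theta)\|^2-\gamma+\nu_\theta a^2\ge\|w(\theta)\|^2.
\end{gather*}
The polynomial is non-negative, so $A_0,A_2\ge0$ and $A_1\le2\sqrt{A_0A_2}\le2\rho\sqrt{A_0}$. Substituting $y=Rz+w$ in the definition of $\Delta$, we find
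\[
\Delta(Rz+w,\theta)=\rho^2+\|w(\theta)\|^2-\|R(\theta)z\|^2\le\rho^2+A_0+A_1\le\big(\rho+\sqrt{A_0}\big)^2.
\]
Since $\sqrt{A_0}\le\delta+\varepsilon$, this proves (\ref{cap}).
\end{proof}

\begin{theorem}
\label{upper}Let $\Theta$ be compact and connected. For all $K,c>0$,
\[
\Sz(\mathcal M_K,c)\le\Pr(W_r>c).
\]
\end{theorem}

\begin{proof}
Take a convergent sequence along which $\Pr(S_n>c)$ tends to the size. We use the decomposition of Andrews and Mikusheva (2016a), which extends that of Moreira (2003). Put $Z=\zeta(0)$ and $w_n=\zeta+m_n-RZ$. The Gaussian process $w_n$ is uncorrelated with $Z$, and hence independent of it. Its paths are continuous and vanish at $0$.

For small $\varepsilon$, apply Lemma \ref{geom} conditionally on $w_n$, with $b=\sqrt{c-\varepsilon}-\varepsilon$. Lemma \ref{quad} c) then gives
\[
\Sz(\mathcal M_K,c)\le\Pr\big(W_r>(\sqrt{c-\varepsilon}-\varepsilon)^2\big).
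\]
Letting $\varepsilon\downarrow0$ completes the proof.
\end{proof}

\subsection{Sharpness in the Euler equation model}

For the lower bounds we let the mean function pass close to every point of a spherical shell. Given $c>0$ and a small $\eta>0$, put
\[
b=\sqrt c+2\eta,\qquad B_\eta=\{x\in\R^r:\ b\le\|x\|\le1/\eta\}.
\]

\begin{lemma}
\label{shell}Let $C_0\subset\R^r$ be a non-empty closed set of Lebesgue measure zero, and let $d(z)$ be the distance from $z$ to $C_0$. Consider a convergent sequence with $\Sigma(\theta,\theta')\equiv I_r$, and put $\mu_n=-m_n$. Suppose that, for large $n$,
\begin{enumerate}
\item[a)] every point of $B_\eta$ is within $\eta$ of $\mu_n(\Theta)$;
\item[b)] every point of $\mu_n(\Theta)$ of norm less than $b-\eta$ is within $\eta$ of $C_0$.
\end{enumerate}
Then
\[
\liminf_n\Pr(S_n>c)\ge\Pr\big(\|Z\|<1/\eta,\ d(Z)>(b-\|Z\|)_++3\eta\big).
\]
As $\eta\downarrow0$, the right side tends to $\Pr\big((\|Z\|+d(Z))^2>c\big)$.
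\end{lemma}

\begin{proof}
Here $R\equiv I_r$ and $\zeta$ is constant in $\theta$. With $Z_n=y_n(0)$, Lemma \ref{quad} gives $y_n=Z_n-\mu_n+o_p(1)$ uniformly on $\Theta$, and
\[
\|Z_n-\mu_n(\hth)\|=\min_\theta\|Z_n-\mu_n(\theta)\|+o_p(1),\qquad S_n=\|\mu_n(\hth)\|^2+o_p(1).
\]
Suppose that $Z_n$ lies in the open set $\{z:\|z\|<1/\eta,\ d(z)>(b-\|z\|)_++3\eta\}$. Its distance to $B_\eta$ is then $(b-\|Z_n\|)_+$. By a), outside an event of vanishing probability,
\[
\|Z_n-\mu_n(\hth)\|\le(b-\|Z_n\|)_++2\eta<d(Z_n)-\eta.
\]
Thus $d(\mu_n(\hth))>\eta$, and b) gives $\|\mu_n(\hth)\|\ge\sqrt c+\eta$. The portmanteau theorem proves the inequality. As $\eta\downarrow0$, the open sets increase to $\{z:d(z)>(\sqrt c-\|z\|)_+\}$. Since $d(Z)>0$ almost surely, the last assertion follows.
\end{proof}

Now let $X=(U,Y,V)\in\R^r\times(0,\infty)\times\R^p$, and consider the single estimating function
\begin{equation}
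g(X,\theta)=U\big(Ye^{\theta^TV}-1\big). \label{euler}
\end{equation}
For $p=1$ this is the consumption Euler equation of Hansen and Singleton (1982) with a known discount factor. There $U$ holds the instruments, $Y$ is the discounted return and $-V$ is log consumption growth. Andrews and Mikusheva (2016a) observed that the mean functions of this model include linear transforms of moment generating functions. Our construction starts from that observation.

Let $\mathcal E_K$ consist of the pairs in $\mathcal M_K$ such that $g$ is (\ref{euler}), $F$ has finite support, $0$ is the only root of $E_F[g(X,\theta)]$ in $\Theta$, and the Jacobian at this root has rank $p$. Each member is identified and satisfies all the regularity conditions of Theorem 3 of BMP.

\begin{theorem}
\label{main}Let $\Theta$ be compact and connected, with $\theta_0$ in its interior. Let $r>p$ and $K>r^{3/2}$. For every $(h,\phi)$ as in Section \ref{sec2} and every $c>0$,
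\[
\Sz(\mathcal E_K,c)=\Sz(\mathcal M_K,c)=\Pr(W_r>c).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{upper}, it suffices to bound $\Sz(\mathcal E_K,c)$ from below. Fix a small $\eta$.

We first construct the mean function. Since $r\ge2$, the set $C_\eta=\{se_1:0\le s\le b\}\cup B_\eta$ is path connected. Choose a path $\psi:[0,1]\to C_\eta$ that starts at $0$ and visits an $(\eta/2)$-net of $C_\eta$. Because $\Theta$ is connected, the map $\theta\mapsto\psi(\|\theta\|/\max_{\theta'\in\Theta}\|\theta'\|)$ has the same image as $\psi$. It also vanishes at $0$. By the Stone--Weierstrass theorem, it is uniformly within $\eta/4$ of a finite sum
\begin{equation}
\mu(\theta)=\sum_{j=1}^Ja_j\big(e^{\theta^Tv_j}-1\big),\qquad a_j\in\R^r,\quad v_j\in\R^p. \label{mu}
\end{equation}

To secure identification, add to $\mu$ the term $\sum_{k=1}^p\lambda_k(e^{\theta_k}-1)$, with $\lambda_k\in\R^r$. For almost every matrix $\Lambda=(\lambda_1,\dots,\lambda_p)$, the new Jacobian $\mu'(0)+\Lambda$ has rank $p$. If the new function vanishes at a point with $\theta_k\ne0$, then $\lambda_k$ is a given smooth function of $\theta$ and of the other columns. Such matrices $\Lambda$ lie in a smooth image of a space of dimension $p+r(p-1)<rp$, which is a null set. Choosing a small $\Lambda$ outside these null sets, we may assume that (\ref{mu}) vanishes only at $0$, that $\mu'(0)$ has rank $p$, and that $\mu(\Theta)$ is within Hausdorff distance $\eta$ of $C_\eta$.

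We next construct the distributions. Under $F_0$, let $V=0$, and let $U$ and $Y$ be independent and uniform on $\{-2,2\}^r$ and $\{1/2,3/2\}$. Then $g(X,\theta)$ does not depend on $\theta$ and is uniform on $\{-1,1\}^r$. Let $H$ give mass $1/J$ to each point $(U,Y,V)=(-Ja_j,1,v_j)$, and set
\[
F^{(n)}=(1-n^{-1/2})F_0+n^{-1/2}H.
\]
Then $\sqrt n\,E[g(X,\theta)]=-\mu(\theta)$, and the covariance kernels tend uniformly to $I_r$. In ii), we can take $L=\sqrt r$ on the support of $F_0$ and a constant on the support of $H$, so that $E[L^3]\to r^{3/2}<K$. The pair therefore belongs to $\mathcal E_K$ for large $n$.

Lemma \ref{shell} applies with $\mu_n=\mu$ and $C_0=\{se_1:s\ge0\}$. For this set, $(\|Z\|+d(Z))^2=W_r$. Letting $\eta\downarrow0$ completes the proof.
\end{proof}

\begin{remark}
Connectedness cannot be dropped from Theorem \ref{upper}. Lemmas \ref{quad} and \ref{shell} do not use it. If $\Theta$ is a union of two disjoint closed balls, approximate by (\ref{mu}) a map that vanishes on the ball containing $0$ and traces an $(\eta/2)$-dense path in $B_\eta$ on the other ball. Lemma \ref{shell} with $C_0=\{0\}$, together with (\ref{tri}), then shows that the size is $\Pr(4\chi_r^2>c)$.
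\end{remark}

\begin{remark}
\label{remT}By Lemma \ref{quad} b), the size over $\mathcal M_K$ of the test based on $T_n$ is at most $\Pr(\chi_r^2>c)$. This is the known bound for likelihood ratio statistics. It is exact for $K>r^{3/2}$, as one sees by making $\mu(\Theta)$ $\eta$-dense in the ball of radius $1/\eta$. Since $W_r>\|Z\|^2$ almost surely, every test in the family $S_n$ then has strictly larger size than the EL ratio test with the same critical value.
\end{remark}

\section{Two restrictions of the model\label{sec4}}

\subsection{A uniform rank condition}

The only identification condition in Theorem 3 of BMP is that the Jacobian at $\theta_0$ has full rank. Imposing it uniformly does not restore the $\chi_p^2$ limit. Let $\mathcal R_K$ consist of the pairs in $\mathcal M_K$ for which $0$ is the only root of the mean function and the following holds:

\begin{enumerate}
\item[iv)] There is an $r\times p$ matrix $G$, with smallest singular value at least $1/K$, such that $\|E_F[g(X,\theta)]-G\theta\|\le K\|\theta\|^2$ on $\Theta$.
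\end{enumerate}

\begin{theorem}
\label{rank}Let $\Theta$ be as in Theorem \ref{main} and let $r>p$. There is $K_0$, depending only on $\Theta$ and $r$, such that for all $K\ge K_0$ and $c>0$,
\[
\Sz(\mathcal R_K,c)=\Pr(W_{r,p}>c).
\]
\end{theorem}

\begin{proof}
For the upper bound, take a convergent sequence in $\mathcal R_K$. The matrices in iv) are bounded by ii), so we may assume that they converge to a matrix $G$ of rank $p$. By Lemma \ref{quad} a) and iv),
\[
y_n(v/\sqrt n)=y_n(0)+\Sigma_0^{-1/2}Gv+o_p(1),
\]
uniformly for $v$ in bounded sets. Let $\Pi$ be the orthogonal projection whose kernel is the range of $\Sigma_0^{-1/2}G$. Then $\min_\Theta\|y_n\|\le\|\Pi y_n(0)\|+o_p(1)$. By Lemma \ref{quad} b) and (\ref{tri}),
\[
S_n\le\big(\|y_n(0)\|+\|\Pi y_n(0)\|\big)^2+o_p(1),
\]
and the right side converges in law to $W_{r,p}$.

For the lower bound, choose $\tau>0$ such that $\Theta$ contains the closed ball of radius $4\tau$ about $0$. Fix a smooth function $\beta$ equal to $1$ on $[0,2\tau]$ and to $0$ on $[3\tau,\infty)$. Given a small $\eta$, choose a smooth path $\psi:[0,\infty)\to\R^r$ with these properties:
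\begin{itemize}
\item it is $0$ on $[0,\tau]$, a multiple of $e_r$ on $[\tau,2\tau]$, and equal to $be_r$ on $[2\tau,3\tau]$;
\item on $[3\tau,4\tau]$ it stays in $B_\eta$ and visits an $\eta$-net of $B_\eta$, and afterwards it is constant.
\end{itemize}
Let $X$ be uniform on $\{-1,1\}^r$, and set
\[
g^{(n)}(X,\theta)=X-n^{-1/2}\mu_n(\theta),\qquad
\mu_n(\theta)=\sqrt n\,\beta(\|\theta\|)\begin{pmatrix}\theta\\0\end{pmatrix}+\psi(\|\theta\|).
\]
The functions $n^{-1/2}\mu_n$ converge in $C^2(\R^p)$ to a limit that depends on neither $c$ nor $\eta$. Conditions i)--iv) therefore hold for large $n$, with a constant $K_0$ depending only on $\Theta$ and $r$.

For $\|\theta\|\le\tau$, the point $\mu_n(\theta)$ lies in $C_0=\R^p\times\{0\}$ and vanishes only at $\theta=0$. For $\|\theta\|>\tau$, it has norm at least $b$ once $\sqrt n\,\tau\ge b$. So the pair belongs to $\mathcal R_K$, and Lemma \ref{shell} applies with $(\|Z\|+d(Z))^2=W_{r,p}$. It remains to let $\eta\downarrow0$.
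\end{proof}

\subsection{Linear estimating functions}

For fixed $p$, both $W_r/r$ and $W_{r,p}/r$ tend to $4$ in probability as $r\to\infty$. This factor requires nonlinearity. Let $\mathcal L_K$ consist of the pairs in $\mathcal M_K$ for which $g$ is affine in $\theta$. This class covers instrumental variables regression, with no homoscedasticity assumption.

\begin{theorem}
\label{linear}Fix $p$ and $\Theta$ as in Theorem \ref{main}.

a) There is a constant $C$, depending only on $p$, such that for all $r>p$ and all $K$,
\[
\Sz\big(\mathcal L_K,\ 2r+Cr^{3/4}\log r\big)\le C/r.
\]

b) Let $B$ have the $\mathrm{Beta}(p/2,1/2)$ distribution. For $0<\kappa<2$,
\[
\liminf_{r\to\infty}\ \sup_K\ \Sz(\mathcal L_K,\kappa r)\ge\Pr(B>\kappa/2)>0.
\]
\end{theorem}

\begin{proof}
a) Here $C$ denotes various constants depending only on $p$. Along a convergent sequence, $\Sigma_\theta^{1/2}m_n(\theta)$ and $\Sigma_\theta^{1/2}\zeta(\theta)$ are affine in $\theta$. We can therefore write $\Sigma_\theta^{1/2}\zeta(\theta)=\Gamma_\theta\xi$, where $\xi\sim\mathcal N(0,I_N)$, $N=r(p+1)$, and the matrix $\Gamma_\theta$ is affine in $\theta$.

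The matrix $O_\theta=\Gamma_\theta^T\Sigma_\theta^{-1/2}$ has orthonormal columns, and $O_\theta^TO_0=R(\theta)$. Fix $n$, and put $P_\theta=O_\theta O_\theta^T$ and $k_\theta=O_\theta m_n(\theta)$. Then $P_\theta$ is an orthogonal projection of rank $r$ and, for $y=\zeta+m_n$,
\begin{equation}
\|y(\theta)\|^2=\|P_\theta\xi\|^2+2k_\theta^T\xi+\|k_\theta\|^2,\qquad
\Delta(y,\theta)=\|(P_\theta-P_0)\xi+k_\theta\|^2. \label{lin}
\end{equation}

Let $\mathcal A$ be the set of all matrices $P_\theta$, $(P_\theta-P_0)^2$ and, when $k_\theta\ne0$, $k_\theta k_\theta^T/\|k_\theta\|^2$. They are positive semidefinite with norm at most one, and their traces are $r$, at most $2r$, and $1$, respectively. By Cramer's rule, their entries are ratios of polynomials in $\theta$ of degree at most $Cr$, with positive denominators.

We use the fact that $J\ge p$ polynomials of degree at most $D$ in $p$ variables have at most $C(DJ)^p$ sign patterns in $\{-1,0,1\}^J$ (Warren, 1968; Pollack and Roy, 1993). Comparing every entry with every multiple of $N^{-3}$ in $[-1,1]$ takes at most $CN^5$ polynomials. Hence $\mathcal A$ contains a set of at most $r^C$ matrices that approximates all of $\mathcal A$ entrywise to within $N^{-3}$.

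For a fixed positive semidefinite $A$ and $s\ge1$, Lemma 1 of Laurent and Massart (2000) gives
\[
\Pr\big(|\xi^TA\xi-\mathrm{tr}A|>4s\|A\|_F\big)\le2e^{-s}.
\]
Take a union bound over the finite set, with $s$ a large multiple of $\log r$. With probability at least $1-1/N$ we have $\|\xi\|^2\le N^2$, and the approximation then changes $\xi^TA\xi-\mathrm{tr}A$ by at most $2$. Consequently, with probability at least $1-C/r$, the following hold for all $\theta$:
\begin{gather*}
\big|\,\|P_\theta\xi\|^2-r\,\big|\le C\sqrt r\log r,\qquad \|(P_\theta-P_0)\xi\|^2\le2r+C\sqrt r\log r,\\
|k_\theta^T\xi|\le C\|k_\theta\|\sqrt{\log r}.
\end{gather*}

A $1$-minimizer $\theta$ of $y$ satisfies $\|y(\theta)\|^2<\|P_0\xi\|^2+1$. On the above event, the first identity in (\ref{lin}) then gives $\|k_\theta\|^2\le C\sqrt r\log r$. The second gives $\Delta^1(y)\le2r+Cr^{3/4}\log r$. Part a) now follows from Lemma \ref{quad} c) with $\varepsilon=1$.

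b) Take $g(X,\theta)=U(Y-\sigma V^T\theta)$, where $\sigma>0$ and $X=(U,Y,V)$ is standard normal in $\R^{r+1+p}$. This is a regression with irrelevant instruments, and it belongs to $\mathcal L_K$ for large $K$. Put
\[
v_\theta=\frac{(1,-\sigma\theta^T)^T}{\sqrt{1+\sigma^2\|\theta\|^2}}.
\]
Then $R(\theta)=(v_\theta^Tv_0)I_r$ and $y_n(\theta)=M_nv_\theta$, where $M_n$ converges in law to an $r\times(p+1)$ matrix $M$ with independent standard normal entries.

Along a subsequence, $(M_n,\hth)$ converges in law to some $(M,\vartheta)$. By Lemma \ref{quad} b), $\vartheta$ minimizes $\|Mv_\theta\|$ over $\Theta$, and $S_n$ converges in law to
\[
\|M(v_\vartheta v_\vartheta^T-v_0v_0^T)\|_F^2\ \ge\ 2\lambda_{\min}(M^TM)\,\{1-(v_\vartheta^Tv_0)^2\}.
\]
Let $v_*$ be the unit eigenvector for the smallest eigenvalue of $M^TM$, signed so that $v_*^Tv_0>0$. It is almost surely unique and is uniform on the hemisphere. Hence $B=1-(v_*^Tv_0)^2$ has the stated beta law.

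As $\sigma\to\infty$, the probability that $v_*\in\{v_\theta:\theta\in\Theta\}$ tends to one, and on this event $v_\vartheta=v_*$. Thus
\[
\sup_K\Sz(\mathcal L_K,\kappa r)\ge\Pr\big(2\lambda_{\min}(M^TM)B>\kappa r\big).
\]
Since $M^TM/r\to I_{p+1}$ in probability as $r\to\infty$, part b) follows.
\end{proof}

\section{Numerical illustration and effect on power\label{sec5}}

Let $r=2$ and $p=1$, the dimensions used in the simulations of BMP for a simple hypothesis. In polar coordinates, (\ref{W}) gives
\begin{align*}
\Pr(W_{2,1}>c)&=\frac2\pi\int_0^{\pi/2}\exp\Big\{-\frac{c}{2(1+\sin s)^2}\Big\}\,ds,\\
\Pr(W_2>c)&=\tfrac12e^{-c/8}+\tfrac12\Pr(W_{2,1}>c).
\end{align*}
Table \ref{t1} evaluates these expressions. Its entries are the same for every $(h,\phi)$, including the modified likelihood ratio statistic recommended by BMP.

\begin{table}[htbp]
\centering
\begin{tabular}{llccc}\hline
Statistic & Class & Worst-case law & Size at $c=3.84$ & Critical value for $5\%$\\\hline
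$S_n$ & $\mathcal M_K$ or $\mathcal E_K$ & $W_2$ & $0.54$ & $21.3$\\
$S_n$ & $\mathcal R_K$ & $W_{2,1}$ & $0.47$ & $17.8$\\
$T_n$ & $\mathcal M_K$ & $\chi_2^2$ & $0.15$ & $6.0$\\\hline
\end{tabular}
\caption{Asymptotic size of the nominal $5\%$ test and size-corrected critical values, for $r=2$, $p=1$ and large $K$.\label{t1}}
\end{table}

In general, Theorem \ref{main} shows that the smallest constant critical value giving $S_n$ level $\alpha$ over $\mathcal M_K$ is the upper $\alpha$-quantile $c_{r,\alpha}$ of $W_r$. By (\ref{W}),
\[
4\chi^2_{r-1,\alpha}\le c_{r,\alpha}\le4\chi^2_{r,\alpha}.
\]
By Remark \ref{remT}, the corresponding value for the EL ratio is $\chi^2_{r,\alpha}$.

In a regular model, both statistics have the same non-central limit $\chi_p^2(\delta)$ under contiguous alternatives (BMP, Theorem 10 and Remark 11). The local powers of the two size-corrected tests are therefore
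\[
\Pr\big(\chi_p^2(\delta)>c_{r,\alpha}\big)\qquad\text{and}\qquad\Pr\big(\chi_p^2(\delta)>\chi^2_{r,\alpha}\big).
\]
Every fixed quantile of $\chi^2_p(\delta)$ is asymptotic to $\delta$ as $\delta\to\infty$. Hence the ratio of the non-centralities needed for a given power tends to $4$, either as $\alpha\to0$ or as $r\to\infty$ with $p$ fixed. In these limits, the size-corrected test based on $S_n$ has Pitman efficiency $1/4$ relative to the size-corrected EL ratio test.

\section{Concluding remarks\label{sec6}}

Under conditions i)--iii), the divergence between the restricted and unrestricted EL weights admits a finite critical value that is valid for any strength of identification. On a compact connected parameter space, the best such value is a quantile of $W_r$, and no choice of $(h,\phi)$ lowers it.

These are worst-case results, and the least favourable mean functions are highly curved. They do not contradict the simulations of BMP, in which the equation $E[X-\theta]=0$ identifies the parameter strongly and globally. They also concern constant critical values, and do not limit what conditional critical values can achieve. For linear estimating functions we have found the leading constant as $r$ grows, but not the exact size for a fixed $r$.

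\begin{thebibliography}{99}

\bibitem{AC}Andrews, D. W. K. and Cheng, X. (2012). Estimation and inference with weak, semi-strong, and strong identification. \emph{Econometrica}, \textbf{80}, 2153--2211.

\bibitem{AMa}Andrews, I. and Mikusheva, A. (2016a). Conditional inference with a functional nuisance parameter. \emph{Econometrica}, \textbf{84}, 1571--1612. arXiv:1409.6337.

\bibitem{AMb}Andrews, I. and Mikusheva, A. (2016b). A geometric approach to nonlinear econometric models. \emph{Econometrica}, \textbf{84}, 1249--1264.

\bibitem{BMP}Balakrishnan, N., Mart\'{\i}n, N. and Pardo, L. (2014). Empirical phi-divergence test statistics for testing simple and composite null hypotheses. arXiv:1405.5786.

\bibitem{CC}Carrasco, M. and Chaudhuri, S. (2025). Weak identification robust tests for subvectors using implied probabilities. Working paper.

\bibitem{Du}Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \emph{Econometrica}, \textbf{65}, 1365--1387.

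\bibitem{GRS}Guggenberger, P., Ramalho, J. J. S. and Smith, R. J. (2012). GEL statistics under weak identification. \emph{Journal of Econometrics}, \textbf{170}, 331--349.

\bibitem{GS}Guggenberger, P. and Smith, R. J. (2005). Generalized empirical likelihood estimators and tests under partial, weak, and strong identification. \emph{Econometric Theory}, \textbf{21}, 667--709.

\bibitem{HS}Hansen, L. P. and Singleton, K. J. (1982). Generalized instrumental variables estimation of nonlinear rational expectations models. \emph{Econometrica}, \textbf{50}, 1269--1286.

\bibitem{LM}Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{The Annals of Statistics}, \textbf{28}, 1302--1338.

\bibitem{Mo}Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. \emph{Econometrica}, \textbf{71}, 1027--1048.

\bibitem{NS}Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica}, \textbf{72}, 219--255.

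\bibitem{Ow}Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika}, \textbf{75}, 237--249.

\bibitem{PR}Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris}, Ser. I, \textbf{316}, 573--577.

\bibitem{QL}Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. \emph{The Annals of Statistics}, \textbf{22}, 300--325.

\bibitem{RS}Ramalho, J. J. S. and Smith, R. J. (2005). Goodness of fit tests for moment condition models. Working paper.

\bibitem{So}Sorensen, D. C. (1982). Newton's method with a model trust region modification. \emph{SIAM Journal on Numerical Analysis}, \textbf{19}, 409--426.

\bibitem{SW}Stock, J. H. and Wright, J. H. (2000). GMM with weak identification. \emph{Econometrica}, \textbf{68}, 1055--1096.

\bibitem{vdV}van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press, Cambridge.

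\bibitem{WZ}Wang, J. and Zivot, E. (1998). Inference on structural parameters in instrumental variables regression with weak instruments. \emph{Econometrica}, \textbf{66}, 1389--1404.

\bibitem{Wa}Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society}, \textbf{133}, 167--178.

\end{thebibliography}
\end{document}
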